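\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\score}{score}
\newcommand{\genthiele}{\textsc{Generalized Thiele}\xspace}
\newcommand{\nd}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Thiele Voting Rules on Voter Interval Elections\\ via One Minimum Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study winner determination under Thiele voting rules on the Voter Interval (VI) domain, where the supporters of every candidate are consecutive in some ordering of the voters.
Lassota and Sornat proved that on this domain the problem is FPT parameterized by $\Delta_C+\Delta_V$ and XP parameterized by $\Delta_C$, where $\Delta_C$ is the largest number of supporters of a candidate and $\Delta_V$ is the largest ballot size.
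Two later works obtained polynomial-time algorithms using linear programming.
We give a short combinatorial proof of polynomial-time solvability on VI, and hence of both parameterized bounds.
A committee is replaced by two counters per voter, subject to one family of difference constraints.
A single minimum cut finds the best counters, and a greedy sweep turns them into a winning committee.
Each voter may have an individual non-negative, non-increasing sequence of rational weights.
The same argument applies to Candidate Interval profiles, and to Voter-Candidate Interval profiles given with their intervals.
\end{abstract}

\section{Introduction}

In an approval-based committee election, each voter names the candidates it finds acceptable, and $k$ candidates have to be elected.
A Thiele rule~\cite{Thi95} rewards every voter for each approved committee member, with non-increasing marginal rewards, and maximizes the total reward.
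Proportional Approval Voting (PAV) is the best-known example.
Finding a winning committee under PAV is NP-hard~\cite{AGG15}, which has led to the study of restricted domains~\cite{EL15}.

On the \emph{Candidate Interval} (CI) domain, where ballots are intervals of candidates, the standard integer program for Thiele rules is totally unimodular~\cite{Pet18}.
This fails on the \emph{Voter Interval} (VI) domain, where sets of supporters are intervals of voters.
The main theorem of Lassota and Sornat~\cite[Theorem~7]{LS26} concerns \genthiele, the version in which voters have individual weights.
It states that on VI this problem is FPT parameterized by $\Delta_C+\Delta_V$ and XP parameterized by $\Delta_C$.
Here $\Delta_C$ is the largest number of supporters of a candidate and $\Delta_V$ is the largest size of a ballot.
The theorem has since been strengthened to polynomial-time solvability~\cite{MS26,ALSV26}.
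Our contribution is a simpler proof of the theorem in this stronger form.

\paragraph{Structural Results.}
Given a committee in a VI election, let $x_v$ count the members whose interval starts no later than voter $v$, and let $y_v$ count those whose interval ends before $v$.
Voter $v$ then approves $x_v-y_v$ members.
More generally, for $u\le v$, the difference $x_u-y_v$ is at most the number of candidates approved by both $u$ and $v$.
Our only lemma says that these evident inequalities suffice.
For any integers between $0$ and $k$ that satisfy them, some committee of size $k$ gives every voter $v$ at least $x_v-y_v$ approved members.

\paragraph{Algorithmic Results.}
The lemma removes the candidates from the problem.
The cardinality constraint, which is the obstacle to total unimodularity, becomes an upper bound on each single variable.
What remains is to maximize a sum of concave functions of differences under difference constraints, and this is a minimum cut problem.
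For $n$ voters and $m$ candidates, we solve \genthiele on VI with $O(n^2m+n^3k^3)$ arithmetic operations.
The only results used without proof are that a VI ordering and a minimum cut can be computed efficiently.

\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:structure} proves the lemma, and Section~\ref{sec:vi} derives the main theorem from it.
Section~\ref{sec:vci}, which the main theorem does not need, carries the proof over to a larger domain.

\subsection{Related Work}

\paragraph{Parameterized Algorithms.}
Lassota and Sornat~\cite{LS26} first show that some optimal committee is closed under a dominance relation.
They then split the candidates into groups called triangles, deduce that a prefix of each triangle is elected, and combine the prefixes by dynamic programming.
Earlier, Elkind and Lackner~\cite{EL15} gave two algorithms for PAV on VI, one FPT in $\Delta_V$ and one XP in $\Delta_C$, and noted that both extend to other weight sequences.
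The first is a short dynamic program, and for the FPT half alone it is no longer than our argument.
Our argument gives both halves at once and has no exponential dependence on any parameter.
For readers who want only the parameterized statement and no flow computation, Remark~\ref{rem:list} condenses the dynamic programming route to both halves into one paragraph.

\paragraph{Polynomial-Time Algorithms.}
Manurangsi and Sornat~\cite{MS26} prove that on VI the optimal score is concave in $k$.
They combine this with a totally unimodular Lagrangian relaxation and a binary search for the multiplier.
The simplest earlier polynomial-time proof that we know is due to Avramidis, Lassota, Schmidt-Kraepelin and Vetta~\cite{ALSV26}, and it also covers the Voter-Candidate Interval and linearly consistent domains.
They solve a linear relaxation and shift weight to dominating candidates, in an order that ensures fast termination.
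By a lemma of Dong et~al.~\cite{DBW25}, the fractional candidates then form a CI instance, which is solved by a second linear program using the total unimodularity theorem of Peters~\cite{Pet18}.
Our proof uses no linear programming, total unimodularity, dominance, or concavity in $k$.

\paragraph{Origin of the Techniques.}
Passing to prefix sums is a classical way to give interval constraints a network structure~\cite{VW62}.
Left and right endpoints are treated separately in~\cite{MS26}, and counters of selected starts and ends appear in a dynamic program of Alimi et~al.~\cite{AMPR26}.
Choosing the interval that reaches farthest to the right is the textbook greedy rule for covering points by intervals.
The encoding of convex functions of differences by a cut is also known; see Ishikawa~\cite{Ish03} and Ahuja, Hochbaum and Orlin~\cite{AHO04}.
We verify the case we need in full.
To our knowledge, the new ingredients are the formulation in Lemma~\ref{lem:plans} and the resulting reduction of Thiele rules on VI to a cut.

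\section{Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$.
An election consists of a set $C$ of $m$ candidates, a set $V=[n]$ of voters, an approval set $A_v\subseteq C$ for each $v\in V$, and a committee size $k\in[m]$.
The supporters of a candidate $c$ form the set $V_c=\{v\in V: c\in A_v\}$.
We put $\Delta_C=\max_c|V_c|$ and $\Delta_V=\max_v|A_v|$.

In \genthiele, the input also contains rational weights $w^v_1\ge\dots\ge w^v_k\ge0$ for each voter $v$.
The task is to find a committee $W\subseteq C$ of size $k$ that maximizes
\[
  \score(W)=\sum_{v\in V}\ \sum_{j=1}^{|A_v\cap W|}w^v_j .
\]
PAV is the case $w^v_j=1/j$.
Weights beyond the $k$-th play no role, and we set $w^v_{k+1}=0$.

\begin{definition}[Voter Interval]
A profile is VI if the voters can be ordered so that every set $V_c$ consists of consecutive voters.
\end{definition}

Such an order can be found in time $O(nm)$~\cite{EL15}, so we take it to be $1,\dots,n$.
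Let $\ell_c$ and $r_c$ be the first and the last supporter of $c$, with $\ell_c=r_c=n+1$ if $V_c=\emptyset$.
Thus $c\in A_v$ if and only if $\ell_c\le v\le r_c$.

A \emph{network} is a directed graph with non-negative arc capacities, a source $s$ and a sink $t$.
A \emph{cut} is a set of nodes that contains $s$ but not $t$.
Its \emph{capacity} is the total capacity of the arcs leaving it.

\begin{theorem}[Karzanov~\cite{Kar74}]\label{thm:cut}
In a network with $N$ nodes, rational capacities, and no loops or parallel arcs, a maximum flow and a minimum cut can be computed in polynomial time, using $O(N^3)$ arithmetic operations.
\end{theorem}

\section{Structure of Committees}\label{sec:structure}

Fix a VI election.
We describe its committees by $2n$ integers.

\begin{definition}
A \emph{plan} is a pair of vectors $x,y\in\{0,\dots,k\}^n$ such that
\begin{equation}\label{eq:plan}
  x_u-y_v\le|A_u\cap A_v|\qquad\text{for all voters } u\le v .
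\end{equation}
\end{definition}

\begin{lemma}\label{lem:plans}
In a VI election, the following statements hold.
\begin{enumerate}
\item[(a)] For every committee $W$ of size $k$, there is a plan with $x_v-y_v=|A_v\cap W|$ for all $v$.
\item[(b)] For every plan, one can find in time $O(nm)$ a committee $W$ of size $k$ with $|A_v\cap W|\ge x_v-y_v$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x_v=|\{c\in W:\ell_c\le v\}|$ and $y_v=|\{c\in W:r_c<v\}|$, so that $x_v-y_v=|A_v\cap W|$.
For $u\le v$, a candidate counted by $x_u$ but not by $y_v$ satisfies $\ell_c\le u\le v\le r_c$ and hence lies in $A_u\cap A_v$.
This gives~\eqref{eq:plan}.

(b) Start with $W=\emptyset$ and perform the following round for $u=1,\dots,n$:
\begin{quote}
while $|W|<x_u$ and $A_u\not\subseteq W$, add to $W$ a candidate $c\in A_u\setminus W$ with the largest $r_c$.
\end{quote}
This selects at most $k$ candidates, and we fill the remaining seats arbitrarily.
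After bucket sorting the candidates by $r_c$, each round takes time $O(m)$.

Fix a voter $v$.
We show that the required inequality already holds for the set $W$ at the end of round $v$.
If $A_v\subseteq W$, it is~\eqref{eq:plan} with $u=v$.
Otherwise the round ended with $|W|\ge x_v$, so it suffices to show that $B=W\setminus A_v$ has at most $y_v$ elements.

We may assume that $B\neq\emptyset$.
Let $c$ be the member of $B$ added last, say in round $u\le v$.
Since $c\in A_u\setminus A_v$, we have $r_c<v$.
Every candidate in $A_u\cap A_v$ reaches farther to the right than $c$, so by the greedy choice all of them were selected before $c$.
Just after $c$ was added, the selected set therefore contained the disjoint sets $B$ and $A_u\cap A_v$, and it had at most $x_u$ elements.
By~\eqref{eq:plan},
\[
  |B|\le x_u-|A_u\cap A_v|\le y_v. \qedhere
\]
\end{proof}

The inequality in (b) can be strict.
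Take $k=2$ and the ballots $A_1=\{c_1,c_2\}$, $A_2=\{c_1,c_3\}$, $A_3=\{c_1,c_4\}$, for which the standard program is not totally unimodular~\cite{LS26}.
The committee $\{c_2,c_4\}$ has the plan $x=(1,1,2)$, $y=(0,1,1)$, with $x-y=(1,0,1)$.
From this plan the sweep builds $\{c_1,c_4\}$, in which the voters approve $1$, $1$ and $2$ members.

\section{Polynomial-Time and FPT Results on Voter Interval}\label{sec:vi}

It remains to optimize over plans.

\begin{theorem}\label{thm:main}
\genthiele on VI profiles can be solved in polynomial time, by computing one minimum cut in a network with $2nk+2$ nodes.
The algorithm uses $O(n^2m+n^3k^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
For a voter $v$ and any integer $d$, let
\[
  g_v(d)=\sum_{j=1}^k\,(w^v_j-w^v_{j+1})\cdot\max\{0,\,j-d\}.
\]
This function is non-increasing, and $g_v(d-1)-g_v(d)=w^v_d$ for $d\in[k]$.
Hence every committee $W$ of size $k$ satisfies
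\[
  \score(W)=\sum_{v\in V}g_v(0)-\sum_{v\in V}g_v(|A_v\cap W|).
\]
Call the last sum the \emph{loss} of $W$, and call $\sum_v g_v(x_v-y_v)$ the loss of a plan $(x,y)$.
By Lemma~\ref{lem:plans}, every committee of size $k$ has a plan of the same loss, and every plan yields such a committee of no greater loss.
So a plan of minimum loss yields an optimal committee.

\textit{The network.}
Besides $s$ and $t$, create a node $\nd{z\ge i}$ for each of the $2n$ variables $z$ of a plan and each $i\in[k]$.
Let $\nd{z\ge i}$ denote $s$ when $i\le0$ and $t$ when $i>k$.
There are three kinds of arcs:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clcl}
 & arc & capacity & for all\\ \hline
(i) & $\nd{z\ge i+1}\to\nd{z\ge i}$ & $\infty$ & variables $z$, \ $i\in[k-1]$\\
(ii) & $\nd{x_u\ge i}\to\nd{y_v\ge i-|A_u\cap A_v|}$ & $\infty$ & voters $u\le v$, \ $i\in[k]$\\
(iii) & $\nd{y_v\ge i-j}\to\nd{x_v\ge i}$ & $w^v_j-w^v_{j+1}$ & voters $v$, \ $j\in[k]$, \ $i\in[2k]$
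\end{tabular}
\end{center}

\textit{Correctness.}
An assignment $x,y\in\{0,\dots,k\}^n$ defines a cut, namely the set of nodes whose statements are true.
The cuts obtained in this way are exactly those that no arc~(i) leaves.
An arc~(ii) leaves such a cut if and only if $y_v+|A_u\cap A_v|<i\le x_u$.
So no arc~(ii) leaves it if and only if~\eqref{eq:plan} holds, and the cuts of finite capacity correspond exactly to the plans.
An arc~(iii) leaves the cut of a plan if and only if $x_v<i\le y_v+j$.
For fixed $v$ and $j$, this holds for $\max\{0,\,j-(x_v-y_v)\}$ values of $i\in[2k]$.
The capacity of the cut is therefore the loss of the plan.
Since $x=y=0$ is a plan, a minimum cut has finite capacity and gives a plan of minimum loss.

\textit{Running time.}
Computing the numbers $|A_u\cap A_v|$ takes time $O(n^2m)$, and there are $O(n^2k+nk^2)$ arcs.
Replace $\infty$ by one plus the sum of all finite capacities, delete loops, and merge parallel arcs.
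Theorem~\ref{thm:cut} then finds a minimum cut with $O(n^3k^3)$ operations, and Lemma~\ref{lem:plans}(b) takes time $O(nm)$.
\end{proof}

A polynomial-time algorithm is both FPT and XP for every parameter.
We thus obtain the theorem of Lassota and Sornat, together with their bounds $O^*(\Delta_V^{\Delta_C})$ and $O^*(k^{\Delta_C})$, where $O^*$ hides polynomial factors.

\begin{corollary}[{Lassota and Sornat~\cite[Theorem~7]{LS26}}]\label{cor:ls}
On VI profiles, \genthiele is FPT with respect to $\Delta_C+\Delta_V$ and belongs to XP with respect to $\Delta_C$.
\end{corollary}

\begin{remark}\label{rem:list}
Corollary~\ref{cor:ls} alone can also be proved without a cut.
The following argument keeps essentially the states used in~\cite{LS26}, but needs neither dominance nor triangles.
Process the candidates by non-decreasing $\ell_c$, maintaining a list of sets that initially contains only $\emptyset$.
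At candidate $c$, append $W\cup\{c\}$ for every listed $W$ with $|W|<k$.
Then group the sets by $|W|$ and by the numbers $|A_v\cap W|$ for the voters $v$ with $\ell_c\le v<\ell_c+\Delta_C$, and keep one set of highest score in each group.
Voters to the left of this window approve no later candidate, and voters to its right approve no processed candidate.
Adding any set of later candidates thus raises the scores of all sets in a group equally.
Hence some listed set can always be completed by later candidates to an optimal committee, and the final list contains one.
There are at most $(k+1)(\Delta_V+1)^{\Delta_C}$ groups and $\Delta_V\le m$, which gives both claims.
\end{remark}

\section{Results on Voter-Candidate Interval}\label{sec:vci}

A profile is \emph{Voter-Candidate Interval} (VCI) if there are real intervals $[a_v,b_v]$ for the voters and $[\ell_c,r_c]$ for the candidates such that $c\in A_v$ exactly when the two intervals meet.
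Polynomial-time solvability on VCI is due to Avramidis et~al.~\cite{ALSV26}.
Our proof gives it after one change: the sweep may choose any candidate whose interval has already started.

\begin{theorem}\label{thm:vci}
\genthiele on VCI profiles, given with intervals that have rational endpoints, can be solved in polynomial time by computing one minimum cut in a network with $2nk+2$ nodes.
\end{theorem}

\begin{proof}
Number the voters so that $b_1\le\dots\le b_n$, and let $P_v=\{c\in C:\ell_c\le b_v\}$.
Then $P_1\subseteq\dots\subseteq P_n$ and $A_v=\{c\in P_v:r_c\ge a_v\}$.
Replace $|A_u\cap A_v|$ by $|P_u\cap A_v|$, both in~\eqref{eq:plan} and in the arcs~(ii).
The proof of Theorem~\ref{thm:main} uses the VI property only through Lemma~\ref{lem:plans}, so we check the two parts of the lemma.

For (a), let $x_v=|W\cap P_v|$ and $y_v=|(W\cap P_v)\setminus A_v|$, so that $x_v-y_v=|A_v\cap W|$.
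For $u\le v$, each member of $W\cap P_u$ lies in $P_u\cap A_v$ or is counted by $y_v$.
Hence $(x,y)$ is a plan.

For (b), run the sweep with $P_u$ in place of $A_u$, and consider the set $W\subseteq P_v$ at the end of round $v$.
If $A_v\subseteq W$, then $|A_v\cap W|=|P_v\cap A_v|\ge x_v-y_v$.
Otherwise $|W|\ge x_v$, and we need $|B|\le y_v$ for $B=W\setminus A_v$.
If $B\ne\emptyset$, let $c$ be its member added last, in round $u\le v$.
As $c\in P_v\setminus A_v$, we have $r_c<a_v$, so all of $P_u\cap A_v$ was selected before $c$.
Counting the selected set just after $c$ was added gives $|B|\le x_u-|P_u\cap A_v|\le y_v$.
\end{proof}

For a CI profile, a suitable order of the candidates can be found in polynomial time~\cite{EL15}.
Represent the $i$-th candidate by the point $i$, each non-empty ballot by the interval it spans, and each empty ballot by the point $0$.
Theorem~\ref{thm:vci} then gives a combinatorial algorithm for Thiele rules on CI, a question mentioned in the conclusion of~\cite{LS26}.

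\section{Conclusion and Future Work}

We showed that on VI profiles, optimizing a Thiele score over committees reduces to optimizing over $2n$ counters under difference constraints.
One minimum cut and one greedy sweep then find a winning committee, which proves the parameterized theorem of~\cite{LS26} and its polynomial-time strengthening on VI~\cite{MS26,ALSV26}.

We made no attempt to optimize the running time.
The network is highly regular, and it would be interesting to know whether this can be used to solve PAV on VI in time close to linear in the size of the approval matrix.

\end{document}
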